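# Multiobjective Preexpectations without Schedulers: A Short Proof via Strict Subinvariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verscht, Mertens, Batz, Junges, Kaminski, and Katoen proved that their multiobjective preexpectation transformer computes the Scott closure of the value vectors achievable by mixed determinizations of a pGCL program. Their proof passes through infinite Markov decision processes. We give a short proof of the same theorem that works directly on programs. It covers nested loops, nontermination, and unbounded or infinite postexpectations. The key step is that every finitely supported strict lower bound on a loop's weakest preexpectation is certified by a finitely supported *strict subinvariant*. Such a certificate remains valid for a suitable determinization of the loop body, so structural induction settles the case of one objective. Weighted sums then give the general case. The only theorems we import are the Knaster–Tarski and Kleene fixpoint theorems and hyperplane separation in $\mathbb R^n$.

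## 1 Introduction

A probabilistic program with nondeterministic choices can be made deterministic by strengthening its guards. Given $n$ postexpectations, each such *determinization* has a vector of $n$ expected values. Choosing among finitely many determinizations at random yields the convex combinations of these vectors. A point below such a combination is called *achievable*.

Verscht et al. [2026] introduced a set-valued transformer $\mathsf{mop}$ to calculate these trade-offs. Their main theorem (Section 5.3 of their paper) states that

$$\mathsf{mop}[C](\mathrm{dwc}\{f\})(\sigma)=\mathrm{cl}\big(\mathrm{Ach}^{C,f}_\sigma\big)$$

for every pGCL program $C$, tuple $f$ of postexpectations, and initial state $\sigma$. The right-hand side consists of the achievable points and their limits.

The difficulty lies in loops. The fixpoint iteration behind $\mathsf{mop}$ may resolve a choice differently in each unrolling, whereas a determinization must use the same guard every time. The original proof, which is the only one we know of, bridges this gap with a theory of schedulers for infinite multiobjective Markov decision processes (MDPs). We bridge it with one elementary fixpoint lemma.

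**Contributions.** This paper provides:

- a sound and complete rule for finitely supported strict lower bounds on the weakest preexpectation of a loop, with no termination assumption (Lemma 5.2);
- a construction, by structural induction, of a determinization that meets any such bound for any program (Theorem 5.4);
- a self-contained proof of the theorem of Verscht et al. in its full generality (Section 6).

The link between $\mathsf{mop}$ and weighted sums used in the last step is due to Verscht et al. We give short proofs of the two facts about it that we need, and we assume no result of their paper.

## 2 Overview

### 2.1 State of the Art: A Proof through MDPs

The original proof of the inclusion "$\subseteq$" builds an operational MDP and a set-valued Bellman operator. It then takes four steps [Verscht et al. 2026, Appendices B and C]:

1. It identifies $\mathsf{mop}$ with the least fixpoint of the Bellman operator.
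2. It identifies this fixpoint with the closure of the values achieved by history-dependent schedulers.
3. It removes the history dependence, using finite truncations, hyperplane separation, and the existence of optimal memoryless schedulers in finite MDPs.
4. It translates memoryless schedulers back into guards.

The single-objective statement, that the weakest preexpectation $\mathsf{wp}$ is the supremum over all determinizations, is obtained there as a consequence. We prove that statement first and directly. The MDP and all four correspondences then become unnecessary, and only a separation argument remains.

### 2.2 From Optimal Values to Strict Subinvariants

A natural attempt is to pick, at each choice, a branch with maximal weakest preexpectation. This fails for

$$\texttt{while}\,(c=1)\ \{\ \texttt{if}\ \mathsf{true}\to\{\texttt{skip}\}\ \square\ \mathsf{true}\to\{c:=0\}\ \}$$

with postexpectation $1$. The optimal value is $1$ in every state, so the branches tie. Yet always taking the first branch diverges from $c=1$ and yields $0$.

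We break the tie by aiming slightly lower. Fix a state $\sigma$ with $c=1$, let $\tau=\sigma[c\mapsto0]$, and let $0<\varepsilon<1/2$. Put

$$I(\sigma)=1-2\varepsilon,\qquad I(\tau)=1-\varepsilon,\qquad I=0\text{ elsewhere}.$$

One unfolding of the loop raises these two values to $1-\varepsilon$ and $1$. Thus $I$ increases *strictly* wherever it is positive. At $\sigma$, only the second branch preserves this strict increase, and it is the right branch to take.

Section 5 shows that this works in general. Such certificates approximate the value of every loop, and any determinization that preserves the strict increase achieves at least $I$.

## 3 Programs and Their Determinizations

We work in the setting of Verscht et al. Let $\Sigma$ be the set of program states, that is, valuations of the variables in $\mathbb Q_{\ge0}$ with finitely many nonzero values. Programs in pGCL are given by

$$C::=\texttt{skip}\mid x:=e\mid C;C\mid \texttt{if}\ \varphi_1\to\{C\}\ \square\ \varphi_2\to\{C\}\mid\{C\}\,[p]\,\{C\}\mid\texttt{while}\,(\varphi)\,\{C\}.$$

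Expressions $e\colon\Sigma\to\mathbb Q_{\ge0}$, probabilities $p\colon\Sigma\to[0,1]$, and predicates are arbitrary functions of the state. In a guarded choice, $\varphi_1\vee\varphi_2$ must hold everywhere. A program is *deterministic* if $\varphi_2=\neg\varphi_1$ in each of its guarded choices.

**Definition 3.1 (Determinizations).** A *pure determinization* $D$ of $C$, written $D\multimap C$, is obtained as follows. At each occurrence of a guarded choice, replace the guards $\varphi_1,\varphi_2$ by $\psi,\neg\psi$, for some predicate $\psi$ with $\psi\models\varphi_1$ and $\neg\psi\models\varphi_2$. A *mixed determinization* draws one of finitely many pure determinizations with fixed probabilities and runs it.

The choice $\psi=\varphi_1$ is always allowed, so determinizations exist.

## 4 Preexpectations for One and for Multiple Objectives

### 4.1 The Two Transformers

We compute in $[0,\infty]$ with $0\cdot\infty=0$. The *expectations* $\mathsf{Exp}=(\Sigma\to[0,\infty])$ form a complete lattice under the pointwise order. We write $[\varphi]$ for the indicator of $\varphi$ and $\sqcup$ for joins.

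Order $[0,\infty]^n$ componentwise. A subset is *Scott closed* if it is downward closed and contains the suprema of its directed subsets. We write $\mathrm{dwc}$, $\mathrm{conv}$, and $\mathrm{cl}$ for downward closure, convex hull, and Scott closure.

The *convex Hoare powerdomain* $\mathbb H$ consists of the nonempty, convex, Scott closed subsets of $[0,\infty]^n$, ordered by inclusion. It is closed under intersections and hence is a complete lattice. In particular, $H\sqcup K$ is the least member of $\mathbb H$ containing $H\cup K$. Scaling and addition are

$$r\cdot H=\{rx\mid x\in H\},\qquad H+K=\{x+y\mid x\in H,\ y\in K\}.$$

*Multiobjective expectations* are maps $\Sigma\to\mathbb H$, with pointwise order and operations. For $f\in\mathsf{Exp}^n$, we write $\mathrm{dwc}\{f\}$ for the map $\sigma\mapsto\mathrm{dwc}\{f(\sigma)\}$.

The following table defines $T=\mathsf{wp}$ when read over expectations, and $T=\mathsf{mop}$ when read over multiobjective expectations.

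| $C$ | $T[C](g)$ |
|---|---|
| $\texttt{skip}$ | $g$ |
| $x:=e$ | $\sigma\mapsto g(\sigma[x\mapsto e(\sigma)])$ |
| $C_1;C_2$ | $T[C_1]\big(T[C_2](g)\big)$ |
| $\texttt{if}\ \varphi_1\to\{C_1\}\ \square\ \varphi_2\to\{C_2\}$ | $[\varphi_1]\cdot T[C_1](g)\ \sqcup\ [\varphi_2]\cdot T[C_2](g)$ |
| $\{C_1\}\,[p]\,\{C_2\}$ | $p\cdot T[C_1](g)+(1-p)\cdot T[C_2](g)$ |
| $\texttt{while}\,(\varphi)\,\{B\}$ | $\mathrm{lfp}\ X.\ [\neg\varphi]\cdot g+[\varphi]\cdot T[B](X)$ |

The function of $X$ in the last row is the loop's *characteristic function*.

### 4.2 Achievable Points and the Main Theorem

For $f\in\mathsf{Exp}^n$, let $\overrightarrow{\mathsf{wp}}[D](f)$ be the tuple with entries $\mathsf{wp}[D](f_i)$. A point is *achievable* from $\sigma$ if it lies below $\overrightarrow{\mathsf{wp}}[D](f)(\sigma)$ for some mixed determinization $D$ of $C$. By the rule for probabilistic choice, the set of achievable points is

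$$\mathrm{Ach}^{C,f}_\sigma=\mathrm{dwc}\ \mathrm{conv}\,\big\{\overrightarrow{\mathsf{wp}}[D](f)(\sigma)\ \big|\ D\multimap C\big\}.\tag{1}$$

This set is nonempty, downward closed, and convex.

**Theorem 4.1 (Verscht et al. 2026).** *For every pGCL program $C$, every $f\in\mathsf{Exp}^n$, and every $\sigma\in\Sigma$,*

$$\mathsf{mop}[C](\mathrm{dwc}\{f\})(\sigma)=\mathrm{cl}\big(\mathrm{Ach}^{C,f}_\sigma\big).$$

Sections 5 and 6 contain the proof.

### 4.3 Standard Tools and Healthiness

We use three classical results.

- **Knaster–Tarski** [Tarski 1955]. A monotone map $\Phi$ on a complete lattice has a least fixpoint, and $\Phi(X)\le X$ implies $\mathrm{lfp}\,\Phi\le X$.
- **Kleene** [Abramsky and Jung 1995]. If $\Phi$ is moreover *continuous*, meaning that it preserves directed suprema, then $\mathrm{lfp}\,\Phi$ is the supremum of the ascending chain $\Phi^k(\bot)$.
- **Separation** [Rockafellar 1970, Section 11]. If $y\in\mathbb R^n$ is outside the Euclidean closure of a nonempty convex set $K\subseteq\mathbb R^n$, then some $b\in\mathbb R^n$ satisfies $\sup_{a\in K}b\cdot a<b\cdot y$.

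We also need the following routine properties, which Appendix A verifies.

**Lemma 4.2 (Healthiness).** *For every program $C$:*

- **(H0)** *$\mathsf{mop}[C]$ is well-defined and monotone.*
- **(H1)** *$\mathsf{wp}[C]$ is monotone and continuous.*
- **(H2)** *$\mathsf{wp}[C](g+c)\le\mathsf{wp}[C](g)+c$ for all $g\in\mathsf{Exp}$ and constants $c\in[0,\infty)$.*
- **(H3)** *If $C$ is deterministic, then $\mathsf{wp}[C](w\cdot f)=w\cdot\overrightarrow{\mathsf{wp}}[C](f)$ for all $f\in\mathsf{Exp}^n$ and $w\in[0,\infty)^n$.*

## 5 Reasoning about Loops with Strict Subinvariants

This section concerns a single objective.

### 5.1 Finite Approximations of Expectations

**Definition 5.1 (Way Below).** For $u,g\in\mathsf{Exp}$, write $u\ll g$ if the support $\{\sigma\mid u(\sigma)>0\}$ is finite and $u(\sigma)<g(\sigma)$ at each of its states.

This is the way-below relation of domain theory on $\mathsf{Exp}$. If $u\ll g$, then $u\le g$ and all values of $u$ are finite. The relation has four basic properties.

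- **(W1)** If $u'\le u\ll g\le g'$, then $u'\ll g'$.
- **(W2)** The set $\{u\mid u\ll g\}$ contains $0$, is closed under binary joins, and has supremum $g$.
- **(W3)** If $G$ is directed and $u\ll\sup G$, then $u\ll g$ for some $g\in G$.
- **(W4)** If $T$ is continuous and $u\ll T(g)$, then $u\ll T(v)$ for some $v\ll g$.

The first two follow from the definition, and we use (W1) without mention. For (W3), choose for each state in the support of $u$ a member of $G$ that exceeds $u$ there, and take an upper bound in $G$ of these finitely many members. For (W4), apply (W3) to $\{T(v)\mid v\ll g\}$, which by (W2) is directed with supremum $T(g)$.

### 5.2 Lower Bounds

Call $I$ a *strict subinvariant* of $\Phi$ if $I\ll\Phi(I)$. Note that this includes finite support.

**Lemma 5.2 (Strict Subinvariants).** *Let $\Phi\colon\mathsf{Exp}\to\mathsf{Exp}$ be monotone and continuous, with $\Phi(X+c)\le\Phi(X)+c$ for all $X$ and all constants $c\in[0,\infty)$. Then, for every $u\in\mathsf{Exp}$,*

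$$u\ll\mathrm{lfp}\,\Phi\quad\iff\quad u\le I\ll\Phi(I)\ \text{ for some }I\in\mathsf{Exp}.$$

*Proof.* Let $V=\mathrm{lfp}\,\Phi$.

"$\Leftarrow$": Suppose that $I\not\le V$. There are only finitely many states with $I(\sigma)>V(\sigma)$, and both values are finite at each of them. Choose one that maximizes $c=I(\sigma)-V(\sigma)$. Then $I\le V+c$ and $I(\sigma)>0$, so

$$I(\sigma)<\Phi(I)(\sigma)\le\Phi(V+c)(\sigma)\le V(\sigma)+c=I(\sigma),$$

a contradiction. Hence $I\le V$, and $u\le I\ll\Phi(I)\le\Phi(V)=V$.

"$\Rightarrow$": By Kleene's theorem and (W3), $u\ll\Phi^k(0)$ for some $k$. We use induction on $k$, for all $u$ at once. If $k=0$, then $u=0$, and $I=0$ works.

If $u\ll\Phi^{k+1}(0)$, then (W4) gives $v\ll\Phi^k(0)$ with $u\ll\Phi(v)$. By induction, there is $J$ with $v\le J\ll\Phi(J)$. Put $I=u\sqcup J$. By monotonicity, $u\ll\Phi(I)$ and $J\ll\Phi(I)$. Thus $I\ll\Phi(I)$ by (W2). $\square$

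By (H1) and (H2), the lemma applies to the $\mathsf{wp}$-characteristic function of every loop.

**Example 5.3 (Finite Support Is Needed).** For $\texttt{while}\,(\mathsf{true})\,\{x:=x+1\}$, the bounded expectation $I=x/(x+1)$ is strictly below $\Phi(I)=(x+1)/(x+2)$ in every state. Nevertheless, $\mathrm{lfp}\,\Phi=0$.

### 5.3 Constructing Determinizations

**Theorem 5.4.** *For every program $C$ and all $u,g\in\mathsf{Exp}$ with $u\ll\mathsf{wp}[C](g)$, there is $D\multimap C$ with $u\ll\mathsf{wp}[D](g)$.*

*Proof.* We use structural induction on $C$, for all $u$ and $g$ at once. For $\texttt{skip}$ and assignments, take $D=C$.

*Case $C=C_1;C_2$.* By (H1) and (W4), there is $v\ll\mathsf{wp}[C_2](g)$ with $u\ll\mathsf{wp}[C_1](v)$. Induction gives $D_i\multimap C_i$ with

$$u\ll\mathsf{wp}[D_1](v)\qquad\text{and}\qquad v\ll\mathsf{wp}[D_2](g).$$

By monotonicity, $D=D_1;D_2$ works.

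*Case $C=\{C_1\}\,[p]\,\{C_2\}$.* By (W2), the expectations $p\cdot v_1+(1-p)\cdot v_2$ with $v_i\ll\mathsf{wp}[C_i](g)$ form a directed set with supremum $\mathsf{wp}[C](g)$. By (W3), one such pair satisfies

$$u\ll p\cdot v_1+(1-p)\cdot v_2.$$

Induction gives $D_i\multimap C_i$ with $v_i\ll\mathsf{wp}[D_i](g)$. Take $D=\{D_1\}\,[p]\,\{D_2\}$.

*Case $C=\texttt{if}\ \varphi_1\to\{C_1\}\ \square\ \varphi_2\to\{C_2\}$.* Define

$$S=\{\sigma\mid\sigma\models\varphi_2\text{ and }0<u(\sigma)<\mathsf{wp}[C_2](g)(\sigma)\},\qquad\psi=\varphi_1\wedge\neg S.$$

Then $\psi\models\varphi_1$. Also $\neg\psi\models\varphi_2$, because both $\neg\varphi_1$ and $S$ entail $\varphi_2$.

Consider a state in the support of $u$. If it lies in $S$, then $\psi$ fails and $\mathsf{wp}[C_2](g)$ exceeds $u$ there. Otherwise, the hypothesis forces $[\varphi_1]\cdot\mathsf{wp}[C_1](g)$ to exceed $u$ there, and so $\psi$ holds. Therefore

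$$[\psi]\cdot u\ll\mathsf{wp}[C_1](g)\qquad\text{and}\qquad[\neg\psi]\cdot u\ll\mathsf{wp}[C_2](g).$$

By induction, the same relations hold for some $D_i\multimap C_i$ in place of $C_i$. Take $D=\texttt{if}\ \psi\to\{D_1\}\ \square\ \neg\psi\to\{D_2\}$.

*Case $C=\texttt{while}\,(\varphi)\,\{B\}$.* Lemma 5.2 gives a strict subinvariant $I\ge u$ of the characteristic function. Written out, this means

$$[\neg\varphi]\cdot I\ll g\qquad\text{and}\qquad[\varphi]\cdot I\ll\mathsf{wp}[B](I).$$

By induction, there is $B'\multimap B$ with $[\varphi]\cdot I\ll\mathsf{wp}[B'](I)$. So $I$ is also a strict subinvariant for $D=\texttt{while}\,(\varphi)\,\{B'\}$. The converse direction of Lemma 5.2 yields $u\ll\mathsf{wp}[D](g)$. $\square$

The loop case invokes the induction hypothesis only once. This is why one determinized body serves all iterations.

**Corollary 5.5.** *For every $C$ and $g\in\mathsf{Exp}$, we have $\mathsf{wp}[C](g)=\sup_{D\multimap C}\mathsf{wp}[D](g)$.*

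*Proof.* Theorem 5.4 and (W2) give "$\le$". For "$\ge$", a determinization replaces $[\varphi_1]$ and $[\varphi_2]$ by $[\psi]\le[\varphi_1]$ and $[\neg\psi]\le[\varphi_2]$. All operations in the defining table, including $\mathrm{lfp}$, are monotone. Hence $\mathsf{wp}[D]\le\mathsf{wp}[C]$ by structural induction. $\square$

## 6 From Weighted Expectations to Almost Achievable Points

For a weight vector $w\in[0,\infty)^n$, a nonempty set $A\subseteq[0,\infty]^n$, and $c\in[0,\infty]$, define

$$h_w(A)=\sup_{a\in A}w\cdot a,\qquad L_w(c)=\{x\in[0,\infty]^n\mid w\cdot x\le c\}.$$

The map $x\mapsto w\cdot x$ is linear and monotone, and it preserves directed suprema. Hence $L_w(c)\in\mathbb H$. By definition,

$$h_w(A)\le c\iff A\subseteq L_w(c).\tag{2}$$

We also apply $h_w$ and $L_w$ statewise to functions on $\Sigma$.

### 6.1 Weighted Sums Turn mop into wp

The next identity appears in the proof of Theorem 7.1 of Verscht et al.

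**Lemma 6.1.** *For every program $C$, every $F\colon\Sigma\to\mathbb H$, and every $w\in[0,\infty)^n$,*

$$h_w\big(\mathsf{mop}[C](F)\big)=\mathsf{wp}[C]\big(h_w(F)\big).$$

*Proof.* Write $h=h_w$. For $H,K\in\mathbb H$ and $r\in[0,1]$,

$$h(r\cdot H)=r\,h(H),\qquad h(H+K)=h(H)+h(K),\qquad h(H\sqcup K)=\max\{h(H),h(K)\}.$$

The first two equations hold by linearity. The third follows from (2), because $L_w(c)\in\mathbb H$ contains $H\sqcup K$ exactly when it contains both $H$ and $K$.

Now use structural induction on $C$, for all $F$ at once. The cases of $\texttt{skip}$, assignment, and sequential composition are immediate. The three equations handle both kinds of choice.

For a loop, let $\Psi$ be the $\mathsf{mop}$-characteristic function for $F$, and let $\Phi$ be the $\mathsf{wp}$-characteristic function for $h(F)$. The induction hypothesis gives $h\circ\Psi=\Phi\circ h$. Thus $h(\mathrm{lfp}\,\Psi)$ is a fixpoint of $\Phi$, and so it is at least $V=\mathrm{lfp}\,\Phi$.

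Conversely, let $Y=L_w(V)$. Then

$$h(\Psi(Y))=\Phi(h(Y))\le\Phi(V)=V,$$

so $\Psi(Y)\le Y$ by (2). Knaster–Tarski gives $\mathrm{lfp}\,\Psi\le Y$, that is, $h(\mathrm{lfp}\,\Psi)\le V$. $\square$

### 6.2 Weighted Sums Determine the Closure

**Lemma 6.2.** *If $A\subseteq[0,\infty]^n$ is nonempty, downward closed, and convex, then*

$$\mathrm{cl}(A)=\bigcap_{w\in[0,\infty)^n}L_w\big(h_w(A)\big).$$

*Proof.* The intersection is Scott closed and contains $A$, which gives "$\subseteq$".

Let $x$ lie in the intersection. Fix an integer $k\ge1$ and put $y=\min(x,k)$ componentwise. We claim that $y$ lies in the Euclidean closure of $K=A\cap\mathbb R^n$, which is convex and contains $0$.

If not, separation gives $b\in\mathbb R^n$ with $s:=\sup_{a\in K}b\cdot a<b\cdot y$. Let $w=\max(b,0)$ componentwise. For $a\in A$ and $m\in\mathbb N$, obtain $a^{(m)}$ from $\min(a,m)$ by zeroing the components where $b_i\le0$. Then $a^{(m)}\in K$ by downward closure, so $w\cdot a=\sup_m b\cdot a^{(m)}\le s$. Consequently,

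$$h_w(A)\le s<b\cdot y\le w\cdot x,$$

contrary to the choice of $x$. This proves the claim.

Any point of $K$ close enough to $y$ is at least $(1-1/k)\,y$, since components with $y_i>0$ have slack and the others impose no constraint. Hence $(1-1/k)\min(x,k)\in A$ for every $k\ge1$. These points form an ascending chain with supremum $x$, so $x\in\mathrm{cl}(A)$. $\square$

### 6.3 Proof of Theorem 4.1

Let $M=\mathsf{mop}[C](\mathrm{dwc}\{f\})(\sigma)$ and $A=\mathrm{Ach}^{C,f}_\sigma$. For every $w\in[0,\infty)^n$, we have $h_w(\mathrm{dwc}\{f\})=w\cdot f$, and therefore

$$\begin{aligned}
h_w(M)&=\mathsf{wp}[C](w\cdot f)(\sigma)&&\text{by Lemma 6.1}\\
&=\sup_{D\multimap C}\mathsf{wp}[D](w\cdot f)(\sigma)&&\text{by Corollary 5.5}\\
&=\sup_{D\multimap C}w\cdot\overrightarrow{\mathsf{wp}}[D](f)(\sigma)&&\text{by (H3)}\\
&=h_w(A)&&\text{by (1)}.
\end{aligned}$$

The last step uses that taking convex hulls and downward closures leaves $h_w$ unchanged. Both $M$ and $A$ are nonempty, downward closed, and convex, so Lemma 6.2 gives $\mathrm{cl}(M)=\mathrm{cl}(A)$. Since $M$ is Scott closed, $M=\mathrm{cl}(A)$. $\square$

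**Remark 6.3 (Finitely Many Exceptions Suffice).** The set $S$ in the proof of Theorem 5.4 is finite. Thus each guarded choice in the constructed program takes its first enabled branch at all but finitely many states. Corollary 5.5 and Theorem 4.1 therefore remain true, with the same proofs, if only pure determinizations of this form and their mixtures are allowed.

## 7 Related Work

**Multiobjective reasoning.** The transformer and Theorem 4.1 are due to Verscht et al. [2026]. Corollary 5.5 is their Lemma 4.1, which they derive from Theorem 4.1. They also prove Lemma 6.1 and, in their Appendix F, the halfspace description of $\mathsf{mop}$ that corresponds to Lemma 6.2. They do not use these two facts to prove their main theorem, and they credit Watanabe et al. [2026] with analogues for indicator expectations.

Our proof of Lemma 6.1 follows their induction, but treats loops by the standard transfer of fixpoints along a Galois connection [Cousot and Cousot 1979]. In Lemma 6.2, truncation replaces their case analysis of infinite components. Weighted sums are an established tool in multiobjective model checking [Forejt et al. 2012]. Keimel and Plotkin [2009] develop the duality between convex powerdomains and predicate transformers. Main and Randour [2026] show that finite mixtures of pure, possibly history-dependent strategies approximate all expected payoff vectors in their MDP setting.

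**Determinizations and memoryless strategies.** Strengthening guards so as to preserve a loop invariant is the method of Batz et al. [2024], who take suitable invariants as given. Lemma 5.2 supplies an invariant for every finitely supported strict bound. For countable MDPs with finite values, near-optimal memoryless strategies go back to Ornstein [1969]. A proof of Corollary 5.5 from that theorem would also need the operational soundness of $\mathsf{wp}$, a reduction to finite values, and a translation from schedulers to guards. Section 5 uses none of these.

**Lower bounds on least fixpoints.** The ingredients of Lemma 5.2 have precedents. Esparza et al. [2010] use strict inequalities $x<f(x)$ for lower bounds in finite probabilistic polynomial systems. Majumdar and Sathiyanarayana [2024] use the fact that a strict lower bound on a termination probability is witnessed within finitely many states. Examining a state of maximal gap is the classical maximum-principle argument, and (W1)–(W4) are basic domain theory [Abramsky and Jung 1995]. Other ways to make subinvariants sound include optional stopping [Hark et al. 2020], discounting [Takisaka et al. 2021], and uniqueness of fixpoints [Kura et al. 2026]. Our contribution is to use finite support and strictness together as an induction hypothesis that passes through every pGCL construct.

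## 8 Conclusion

Finitely supported strict subinvariants approximate the weakest preexpectation of every loop, and each of them survives a suitable determinization of the body. Together with weighted sums, this proves that $\mathsf{mop}$ computes exactly the closure of the achievable points, without an operational model.

**Limitations and future work.** We do not reprove the results of Verscht et al. about general MDPs, which are of independent interest. Unlike their development, our proof has not been machine-checked. Lemma 5.2 relies on approximation by finitely supported expectations, so an extension to continuous distributions would need a different argument.

## A Proof of Lemma 4.2

**(H0).** We first check that scaling and addition preserve $\mathbb H$. Scaling by $0$ gives $\{0\}$, and scaling by a real $r>0$ is a linear order automorphism of $[0,\infty]^n$.

For $H,K\in\mathbb H$, the set $H+K$ is nonempty and convex. To see that it is downward closed, let $z\le x+y$ with $x\in H$ and $y\in K$. Split $z_i$ as $z_i+0$ if $z_i\le x_i$, and as $x_i+(z_i-x_i)$ otherwise. This writes $z$ as the sum of a point below $x$ and a point below $y$.

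Next, a downward closed set is Scott closed exactly when it is closed in the compact metrizable space $[0,\infty]^n$. Indeed, if points $x_k$ of the set converge to $x$, then the points $\inf_{j\ge k}x_j$ belong to the set and ascend to $x$. Conversely, a directed set converges, as a net, to its supremum. Thus $H$ and $K$ are compact. Since addition is topologically continuous, $H+K$ is compact too, and hence Scott closed.

All operations in the defining table are monotone, so (H0) follows by structural induction. For loops, Knaster–Tarski shows that the least fixpoint exists and is monotone in the postexpectation.

**(H1) and (H2).** Call a map $T\colon\mathsf{Exp}\to\mathsf{Exp}$ *healthy* if it is monotone and continuous and satisfies $T(g+c)\le T(g)+c$ for all $g$ and constants $c\in[0,\infty)$. The zero map, the identity, and substitutions are healthy. If $T_1$ and $T_2$ are healthy, then so are

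$$T_1\circ T_2,\qquad p\cdot T_1+(1-p)\cdot T_2,\qquad[\varphi_1]\cdot T_1\sqcup[\varphi_2]\cdot T_2.$$

Pointwise suprema of healthy maps are healthy, since suprema commute with each other.

Now use structural induction. Only the loop case remains. If $\mathsf{wp}[B]$ is healthy, Kleene's theorem shows that $\mathsf{wp}[\texttt{while}\,(\varphi)\,\{B\}]$ is the supremum of the ascending sequence

$$T_0=0,\qquad T_{k+1}=[\neg\varphi]\cdot\mathrm{id}+[\varphi]\cdot(\mathsf{wp}[B]\circ T_k).$$

Each $T_k$ is healthy, and hence so is the supremum.

**(H3).** The same induction applies. The zero map, the identity, and substitutions preserve nonnegative linear combinations. This property passes to compositions, to combinations $p\cdot T_1+(1-p)\cdot T_2$, and to suprema of ascending sequences. In a deterministic program, each guarded choice is such a combination with $p=[\varphi_1]$. $\square$
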